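\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Rat}{\mathcal{J}_{\A,\Gamma}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\moves}{\textsc{Moves}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Iterative Judgment Aggregation on Graphs with Connected Medians and on Bridged Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In iterative judgment aggregation, agents move simultaneously along the edges of a graph of judgments, each reducing her total distance to the others. Slavkovik and Jamroga stated that an odd number $n>3$ of agents reaches consensus with probability~1 when the convex hull of a 1-connected profile is a tree or has maximum degree two. On the Model graph, with random tie-breaking, we extend this guarantee to every hull that has connected medians or is bridged. This includes all median, Helly and chordal graphs and all basis graphs of matroids. For odd $n$ the agents reach consensus with probability~1. For even $n$ the only other outcome of positive probability is two equal groups swapping across an edge. Among graphs without triangles and $K_{2,3}$, connected medians are also necessary for consensus from all odd profiles, and the earlier statement fails for every cycle of length at least five. Under uniform tie-breaking, the expected number of rounds is polynomial for hulls that have connected medians and are of negative type, but can be exponential if negative type is dropped.
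\end{abstract}

\section{Introduction}

A group that must decide on logically related issues can apply an aggregation rule to the judgments of its members. It can also let the members revise their judgments until they agree. The second method needs no central authority and ends without a tie whenever it succeeds. The difficulty is to know when it succeeds.

Slavkovik and Jamroga~\cite{SJ} proposed an algorithm of the second kind. Judgments are the vertices of a graph. In each round every agent who can reduce her total distance to the others steps to a neighbour that reduces it most, breaking ties at random. Their main theorem concerns an odd number $n>3$ of agents and a profile that is 1-connected, a condition which always holds on the Model graph. It asserts consensus with probability~1 if the convex hull of the profile is a tree (Class~A) or has maximum degree at most two (Class~B). These classes are small. They contain neither the cube formed by three independent issues nor the octahedron formed by the ways of choosing two candidates out of four.

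We prove convergence for two much larger classes: hulls with \emph{connected medians}, and \emph{bridged} hulls. For either class, on the Model graph, an odd number of agents reaches consensus with probability~1. An even number almost surely reaches either consensus or an equal split across one edge (Theorem~\ref{th:main}). This covers every profile when the constraint is a 2-CNF formula, and when the rational judgments are the bases of a matroid, such as committees of a fixed size or spanning trees.

It is known that on a graph with connected medians a single walker finds the medians of a \emph{fixed} profile~\cite{BC,BCM}. Here all agents move at once, so the profile changes, and agents who stand on a median may be forced off it. Our main tool is that, on these graphs, every median can be approached from every other vertex by a best move. Bridged graphs need not have connected medians, and for them we show that the agents can vacate the vertices one at a time.

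We also identify limits. Among graphs without triangles and $K_{2,3}$, consensus is reached almost surely from all odd profiles exactly when medians are connected. In particular, the Class~B statement of~\cite{SJ} is false for cycles of length at least five. Among all graphs, those with connected medians are exactly those on which the agents always walk straight to the median when it is unique. When the hull has connected medians and is of negative type, uniform tie-breaking leads to consensus or an equal split in at most $2n^2$ times its diameter rounds in expectation. Without negative type, exponentially many rounds in $n$ may be needed.

Sections~\ref{sec:pre} to~\ref{sec:alg} fix the framework, the graph classes and the algorithm. Section~\ref{sec:cons} contains the convergence results, including an elementary treatment of the Hamming graph for odd $n$. Section~\ref{sec:prop} deals with the quality of the consensus and the time needed to reach it. Section~\ref{sec:rel} reviews related work, and Section~\ref{sec:sum} concludes.

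\section{Preliminaries}\label{sec:pre}

We use the framework of~\cite{SJ}.

\para{Judgments.} An \emph{agenda} $\A$ is a finite set of propositional variables, called \emph{issues}. A \emph{judgment} is a map $J:\A\to\{0,1\}$. Given a satisfiable formula $\Gamma$ over $\A$, the \emph{constraint}, we call its models \emph{rational} and denote their set by $\Rat$. The Hamming distance $d_h$ counts the issues on which two judgments disagree. We write $\maj(a,b,c)$ for the issue-wise majority of three judgments. The set $\Rat$ is closed under $\maj$ if and only if $\Gamma$ is equivalent to a 2-CNF formula~\cite{Sch}.

\para{Agents and profiles.} There are $n\ge2$ agents. A \emph{profile} $P$ assigns a rational judgment $P[i]$ to each agent $i$, and $w_P(x)$ is the number of agents who hold $x$. The profile is \emph{odd} if $n$ is odd, and \emph{unanimous} if all agents hold the same judgment.

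\begin{example}\label{ex:hex}
Take three issues, and let $\Gamma$ exclude only $000$ and $111$. The profile $(100,100,010,010,001)$ consists of rational judgments, but its issue-wise majority $000$ is not rational.
\end{example}

\section{Agenda Graphs}\label{sec:graphs}

A judgment $c\notin\{a,b\}$ is \emph{between} $a$ and $b$ if it agrees with them wherever they agree with each other. Equivalently, $d_h(a,c)+d_h(c,b)=d_h(a,b)$. Three graphs are considered in~\cite{SJ}.
\begin{description}
\item The \textbf{Hamming graph} $G^h$ has all judgments as vertices, and joins those at Hamming distance one.
\item The \textbf{Model graph} $G^m$, which goes back to~\cite{DP}, has vertex set $\Rat$, and joins two judgments when no rational judgment is between them.
\item The \textbf{Complete graph} $G^c$ has vertex set $\Rat$ and all possible edges.
\end{description}
By induction on $d_h$, the graph $G^m$ is connected and its path distance is at most $d_h$. Contrary to an observation in~\cite{SJ}, it can contain triangles, as it does when exactly one of three issues must be accepted.

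Let $G=\langle V,E\rangle$ be a finite connected graph with path distance $d$. We write $B[u]$ for the set consisting of $u$ and its neighbours. A subgraph is \emph{isometric} if it preserves distances. A set of vertices is \emph{convex} if it contains every shortest path between two of its members. The \emph{hull} $\CH(P)$ is the least convex set containing the judgments of $P$, and we identify it with the subgraph it induces.

For weights $\pi:V\to\mathbb{R}_{\ge0}$, let $F_\pi(x)=\sum_y\pi(y)\,d(x,y)$. A \emph{median} is a vertex that minimises $F_\pi$. A vertex $u$ is a \emph{local minimum} if it minimises $F_\pi$ over $B[u]$. For a profile we put $F_P(x)=\sum_i d(x,P[i])$.

\begin{definition}
A graph has \emph{connected medians} if, for all weights, the medians induce a connected subgraph. It is \emph{bridged} if it has no isometric cycle of length greater than three.
\end{definition}

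We rely on two published results.

\begin{fact}[Bandelt and Chepoi~\cite{BC}; see also~\cite{BCCV}]\label{fact:cm}
The following are equivalent.
\begin{enumerate}
\item[(i)] $G$ has connected medians.
\item[(ii)] For every $\pi$, each local minimum of $F_\pi$ is a median.
\item[(iii)] For every $\pi$, any two vertices $u,v$ at distance two have a common neighbour $s$ with $2F_\pi(s)\le F_\pi(u)+F_\pi(v)$.
\end{enumerate}
Median graphs (in particular trees and hypercubes), weakly median graphs, Helly graphs and basis graphs of matroids have connected medians.
\end{fact}

\begin{fact}[Soltan and Chepoi~\cite{SC}; Farber and Jamison~\cite{FJ}]\label{fact:ball}
In a bridged graph, every ball $\{x\mid d(z,x)\le k\}$ is convex.
\end{fact}

Condition (iii) holds whenever all $u,v$ at distance two have common neighbours $s,t$, possibly equal, such that
\begin{equation}\label{eq:loz}
d(s,x)+d(t,x)\le d(u,x)+d(v,x)\qquad\text{for all }x\in V.
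\end{equation}
For instance, if some vertex $z$ is adjacent to all others, then $s=t=z$ satisfies~\eqref{eq:loz}, and the graph has connected medians.

Chordal graphs are bridged. Convex subgraphs inherit the property of being bridged and, by~(iii), that of having connected medians. Neither property implies the other, even for Model graphs.

\begin{example}
Two unconstrained issues give a 4-cycle, which has connected medians and is not bridged. Now let the rational judgments accept the issue sets $\emptyset$, $12$, $13$, $14$, $1234$, $25$, $36$ and $47$. In $G^m$ the first five are pairwise adjacent, except for $\emptyset$ and $1234$. Each of the last three has two neighbours: $\emptyset$ and, respectively, $12$, $13$ or $14$. This graph is chordal. With unit weights on $25$, $36$ and $47$, the function $F_\pi$ equals $3$ at $\emptyset$, $6$ at $1234$, and $5$ at their common neighbours. Thus (iii) fails.
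\end{example}

\section{Iteration Algorithm}\label{sec:alg}

Let $D(i,x,P)=\sum_{j\ne i}d(x,P[j])$. Starting from a profile $P^0$, the algorithm of~\cite{SJ} repeats the following round until the profile is unanimous or does not change.
\begin{enumerate}
\item Each agent $i$ considers the rational neighbours $x\in\CH(P)$ of $P[i]$ with $D(i,x,P)<D(i,P[i],P)$. Those with the least value of $D(i,x,P)$ form her set $\moves_i(P)$.
\item Simultaneously, each agent whose set is nonempty moves to one of its elements. The other agents stay.
\end{enumerate}
This is the rule described in the text of~\cite{SJ} and used in its proofs.\footnote{Read literally, the pseudocode in~\cite{SJ} minimises over the whole hull before imposing adjacency. Five agents at positions $0,0,2,4,4$ of a path would then be stuck, so even the statement for trees would fail.}

A \emph{successor} of $P$ is a profile that one round can produce from $P$. Throughout, we assume that, given the past, the agents choose independently and each available move has probability at least some fixed $\delta>0$. Such a $\delta$ exists whenever the probabilities are positive and depend only on the agent and the current profile. Tie-breaking is \emph{uniform} if each agent's moves are equally likely.

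Except in Section~\ref{sec:ham}, $G$ is an arbitrary finite connected graph, all of whose vertices are rational. This includes $G^m$ and $G^c$.

\begin{proposition}\label{prop:moves}
The moves of an agent at $u$ are exactly the neighbours of $u$ that minimise $F_P$ over $B[u]$. The algorithm behaves in the same way on $G$ and on $\CH(P^0)$.
\end{proposition}
\begin{proof}
Let $P[i]=u$ and let $v$ be a neighbour of $u$. Then $D(i,u,P)=F_P(u)$ and $D(i,v,P)=F_P(v)-1$. Hence $v$ is a strict improvement for $i$ if and only if $F_P(v)\le F_P(u)$. Such a $v$ is closer than $u$ to some $P[j]$, so it automatically lies in $\CH(P)$. This proves the first claim. The second holds because no move leaves the hull, and the hull is isometric.
\end{proof}

\begin{definition}
A profile is \emph{split} if two adjacent vertices hold $n/2$ agents each. It is \emph{final} if it is unanimous or split.
\end{definition}

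In a split profile, $F_P$ equals $n/2$ at the two occupied vertices and is at least $n$ elsewhere. The two groups therefore swap places forever. For even $n$, this obstacle is present in every graph with an edge.

\section{Reaching Consensus}\label{sec:cons}

\subsection{Iteration with $G^m$ and $G^c$}

We first describe graphs on which consensus can fail. By a graph \emph{without $K_{2,3}$} we mean one in which no two vertices have three common neighbours.

\begin{proposition}\label{prop:neg}
Let $G$ be a graph without triangles and $K_{2,3}$. If $G$ does not have connected medians, then there is a profile of seven agents from which no run reaches consensus.
\end{proposition}
\begin{proof}
We find three vertices $u,v,x$, and place two agents on $u$, two on $v$ and three on $x$.

\para{Case a.} \emph{$G$ is not bipartite.} Then there are an edge $uv$ and a vertex $x$ with $d(x,u)=d(x,v)=k$. Choose them with $k$ least. As there are no triangles, $k\ge2$. We have $F_P(u)=F_P(v)=3k+2$. A neighbour $y\ne v$ of $u$ is at distance two from $v$, so $F_P(y)\ge2+4+3(k-1)=3k+3$. Hence the only move from $u$ is $v$, and likewise the only move from $v$ is $u$. By the choice of $k$, no neighbour $y$ of $x$ is closer to both $u$ and $v$. So $F_P(y)\ge3+2(2k-1)>4k=F_P(x)$, and the agents on $x$ stay. The same situation recurs in every round.

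\para{Case b.} \emph{$G$ is bipartite.} Some pair $u,v$ at distance two, whose set of common neighbours is $\{s,t\}$, violates~\eqref{eq:loz} at a vertex $x$. If $d(x,u)\ne d(x,v)$, these distances differ by two, and $d(x,s)$ and $d(x,t)$ both equal their mean, which is no violation. Therefore, for some $k$,
\[
d(x,u)=d(x,v)=k,\qquad d(x,s)=d(x,t)=k+1.
\]
Choose such an $x$ with $k$ least. No neighbour of $x$ is closer to both $u$ and $v$, since it would satisfy these equations with $k-1$. No neighbour of $u$ is closer to both $v$ and $x$, since only $s$ and $t$ are closer to $v$. The same holds with $u$ and $v$ exchanged. In a bipartite graph a step changes every distance by exactly one. So a step from $u$, $v$ or $x$ increases the distance to at least two of these three vertices, and raises $F_P$ by at least $2+2-3>0$. No agent has a move.
\end{proof}

\begin{corollary}\label{cor:cycle}
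For every $k\ge5$, the $k$-cycle is a Model graph, and it has a profile of seven agents from which no run reaches consensus.
\end{corollary}
\begin{proof}
Arrange $k$ issues in a circle, and let a judgment be rational if the issues it accepts form an arc of $\lfloor k/2\rfloor$ issues. Two arcs that differ by a shift of $j\le k/2$ are at Hamming distance $2j$. Thus $d_h$ is twice the distance of the $k$-cycle, and $G^m$ is that cycle. The neighbours $u,v$ of a vertex $s$ have no other common neighbour. For $x$ farthest from $s$ we have $2d(s,x)>d(u,x)+d(v,x)$. So Fact~\ref{fact:cm}(iii) fails, and Proposition~\ref{prop:neg} applies.
\end{proof}

These profiles are 1-connected and belong to Class~B, so they contradict the main theorem of~\cite{SJ}. Example~\ref{ex:hex} is a smaller counterexample. Around the hexagon $100,110,010,011,001,101$, the function $F_P$ takes the values $6,7,6,9,8,9$, and none of the five agents can move. The step of~\cite{SJ} that fails is the lemma that on a cycle with $n>3$ agents someone has a move.

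We turn to positive results. The next lemma relates the best local move to the global medians.

\begin{lemma}\label{lem:geo}
Let $G$ have connected medians, let $F=F_\pi$, and let $u\in V$.
\begin{enumerate}
\item[(a)] Every neighbour $v$ of $u$ that minimises $F$ over $B[u]$ lies on a shortest path from $u$ to some median.
\item[(b)] If $\pi$ is integer-valued and $m\ne u$ is a median, then some neighbour $v$ of $u$ with $d(v,m)=d(u,m)-1$ minimises $F$ over $B[u]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\alpha\ge0$ let $H_\alpha(x)=F(x)+\alpha\,d(u,x)$. This function arises by adding weight $\alpha$ at $u$, so its local minima are global by Fact~\ref{fact:cm}. Call a vertex \emph{supported} if it minimises $H_\alpha$ for some $\alpha\ge0$.

The vertex $v$ is supported. Indeed, take $\alpha=F(u)-F(v)\ge0$. Every neighbour $y$ of $u$ has $H_\alpha(y)\ge H_\alpha(v)=H_\alpha(u)$. So $u$ is a local, hence global, minimum of $H_\alpha$, and $v$ has the same value.

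Now let $x$ be supported but not a median of $F$. The values $\alpha\ge0$ for which $x$ minimises $H_\alpha$ form a closed set that does not contain $0$. Let $\alpha>0$ be its least element. For each $\beta\in[0,\alpha)$, the vertex $x$ is not a local minimum of $H_\beta$. Since $x$ has finitely many neighbours, one neighbour $x'$ satisfies $H_\beta(x')<H_\beta(x)$ for values of $\beta$ arbitrarily close to $\alpha$. In the limit $H_\alpha(x')\le H_\alpha(x)$. So equality holds, and $x'$ is supported. For those values of $\beta$,
\[
0>H_\beta(x')-H_\beta(x)=(\beta-\alpha)\bigl(d(u,x')-d(u,x)\bigr),
\]
which gives $d(u,x')=d(u,x)+1$.

Start at $v$ and repeat this step. Every step leads farther from $u$, so after finitely many steps we arrive at a median. Together with the edge $uv$, the steps form a shortest path from $u$ to that median.

(b) Add weight $1/3$ at $m$, obtaining $F'(x)=F(x)+d(m,x)/3$. Its only median is $m$, so $u$ is not a local minimum of $F'$. A minimiser $v$ of $F'$ over $B[u]$ is therefore a neighbour of $u$, and (a) gives $d(v,m)=d(u,m)-1$. For every $y\in B[u]$,
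\[
F(v)\le F(y)+\tfrac13\bigl(d(m,y)-d(m,v)\bigr)\le F(y)+\tfrac23 .
\]
As $F$ is integer-valued, $F(v)\le F(y)$.
\end{proof}

Part (b) allows all agents to head for the same median, except those who are already on it. We choose the median so that these agents either stay or are outnumbered.

\begin{lemma}\label{lem:cm}
If $G$ has connected medians, then from every profile some run reaches a final profile.
\end{lemma}
\begin{proof}
Since $\min F_P$ is a nonnegative integer, it suffices to show that every non-final $P$ has a successor $Q$ with $\min F_Q<\min F_P$.

If $P$ has a unique median, call it $m$. Otherwise $P$ has two adjacent medians. Since $P$ is not split, one of them holds fewer than $n/2$ agents, and we call that one $m$. By Lemma~\ref{lem:geo}(b) and Proposition~\ref{prop:moves}, each agent not on $m$ has a move that takes her one step closer to $m$. Let $Q$ be a successor in which all of them make such a move.

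If $m$ is the unique median, the agents on $m$ stay, and at least one agent is elsewhere. Otherwise, the agents on $m$ end at distance at most one from $m$, so
\[
F_Q(m)\le F_P(m)-\bigl(n-w_P(m)\bigr)+w_P(m),
\]
where $w_P(m)<n/2$. In both cases $F_Q(m)<F_P(m)=\min F_P$.
\end{proof}

For bridged graphs we need Chepoi's result that breadth-first search dismantles them~\cite{Che}. We include the argument in order to have the precise form that we use.

\begin{lemma}[Chepoi]\label{lem:bfs}
Let $z$ be a vertex of a bridged graph with at least two vertices. There are a vertex $u$ farthest from $z$ and a neighbour $y$ of $u$ such that $d(z,y)=d(z,u)-1$ and $B[u]\subseteq B[y]$.
\end{lemma}
\begin{proof}
Order the vertices by breadth-first search from $z$. For $x\ne z$, let $f(x)$ be the earliest neighbour of $x$. Then $f(x)$ is one step closer to $z$, and $z<v<x$ implies $f(v)\le f(x)$. We show by induction on $x$ that every neighbour $v<x$ of $x$ lies in $B[f(x)]$. The lemma follows by taking the last vertex as $u$ and $y=f(u)$. Note that induced cycles of length four or five are isometric, so there are none.

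Let $b=f(x)$ and $k=d(z,x)$, and suppose that $v\notin B[b]$. The ball $K$ of radius $k-1$ around $z$ is convex by Fact~\ref{fact:ball}. It contains $b$ but not $x$, so $v\notin K$, and $d(z,v)=k$. Let $a=f(v)$. Then $a<b$, so $a$ is not adjacent to $x$. Nor is it adjacent to $b$, since $a,v,x,b$ would then be an induced 4-cycle. The path $a,v,x,b$ leaves $K$, so it is not a shortest path. Hence $a$ and $b$ have a common neighbour $t$, and $t\in K$.

Every common neighbour of $a$ and $b$ is adjacent to both $v$ and $x$, since otherwise it creates an induced cycle of length four or five. Thus $d(z,t)=k-1$ and $a<b<t<x$. By induction, $f(t)$ is also a common neighbour of $a$ and $b$, so it is adjacent to $x$. But $d(z,f(t))=k-2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:bridged}
If $G$ is bridged, then from every profile some run reaches a final profile.
\end{lemma}
\begin{proof}
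We use induction on $|V|$. Let $P$ be non-final, and let $z$ be a vertex that holds the most agents. If $z$ is adjacent to all other vertices, then $G$ has connected medians and Lemma~\ref{lem:cm} applies. Otherwise take $u,y$ from Lemma~\ref{lem:bfs}. Since $d(z,u)\ge2$, the vertices $u,y,z$ are distinct.

From $B[u]\subseteq B[y]$ we get $d(y,x)\le d(u,x)$ for all $x\ne u$. The inequality is strict for $x=y$ and for $x=z$. Consequently every profile $R$ with $w_R(u)\le w_R(z)$ satisfies
\begin{equation}\label{eq:dom}
F_R(y)-F_R(u)\le w_R(u)-w_R(y)-w_R(z)\le-w_R(y).
\end{equation}
By Proposition~\ref{prop:moves}, the following hold in such a profile.
\begin{itemize}
\item An agent on $u$ has a move, because $F_R(y)\le F_R(u)$. So she leaves $u$.
\item An agent on $y$ cannot move to $u$, because her presence gives $F_R(y)<F_R(u)$.
\item If any other agent can move to $u$, then she is adjacent to $y$ and can also move to $y$.
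\end{itemize}
Taking $R=P$, we obtain a successor $Q$ in which $u$ is empty.

The graph $G'=G-u$ is isometric in $G$, since $y$ can replace $u$ inside any shortest path. Hence $G'$ is bridged. Every profile $R$ on $G'$ has $w_R(u)=0$, so the last two points apply to it. They show that $u$ is never an agent's only move in $G$. Therefore her moves in $G'$ are her moves in $G$ other than $u$, and she stays in $G'$ only if she stays in $G$. So every run on $G'$ is a run on $G$. By induction, one of the runs from $Q$ reaches a final profile.
\end{proof}

Continuing the naming of~\cite{SJ}, we say that a profile is in \textbf{Class~C} if its hull has connected medians, and in \textbf{Class~D} if its hull is bridged. Our main result is the following.

\begin{theorem}\label{th:main}
Let $P^0$ be in Class~C or Class~D for $G^m$, for $G^c$, or for any other finite connected graph of rational judgments. With probability~1 the algorithm reaches a unanimous or a split profile. In particular, if $n$ is odd, it reaches consensus with probability~1.
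\end{theorem}
\begin{proof}
By Proposition~\ref{prop:moves} we may take $G=\CH(P^0)$. There are finitely many profiles of $n$ agents. By Lemmas~\ref{lem:cm} and~\ref{lem:bridged}, there is thus an $L$ such that from every profile some run reaches a final profile within $L$ rounds. Whatever the past, that run has probability at least $\delta^{nL}$. The probability of meeting no final profile in $kL$ rounds is at most $(1-\delta^{nL})^k$, which tends to~$0$. For odd $n$ no profile is split.
\end{proof}

Trees, the triangle and the 4-cycle have connected medians. The only other hulls in Classes~A and~B are the cycles of Corollary~\ref{cor:cycle}. So, on $G^m$, Theorem~\ref{th:main} covers every hull for which the guarantee stated in~\cite{SJ} is true. Combining it with Proposition~\ref{prop:neg} gives an exact criterion for a family that includes all connected subgraphs of hypercubes.

\begin{corollary}
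On a graph without triangles and $K_{2,3}$, the algorithm reaches consensus with probability~1 from every odd profile if and only if the graph has connected medians.
\end{corollary}

\subsection{Iteration with $G^h$}\label{sec:ham}

On $G^h$, distances are measured through all judgments, but the agents may occupy only rational ones. The hull of a profile is the subcube obtained by fixing the issues on which all agents agree. Classes~A and~B therefore allow disagreement on at most two issues. A majority argument, in the spirit of~\cite{HYTMB,BGP}, removes this restriction.

\begin{proposition}\label{prop:ham}
Let $n\ge3$ be odd, and consider the algorithm on $G^h$.
\begin{enumerate}
\item[(a)] The only possible consensus is the issue-wise majority $J^*$ of $P^0$.
\item[(b)] Suppose that $J^*$ is rational, and that any two rational judgments in $\CH(P^0)$ are joined by a shortest path of $G^h$ consisting of rational judgments. Then every run reaches consensus in $\max_i d_h(P^0[i],J^*)$ rounds.
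\item[(c)] Every run from every profile of $n$ agents reaches consensus if and only if $\Gamma$ is equivalent to a 2-CNF formula and $\Rat$ induces a connected subgraph of $G^h$.
\end{enumerate}
\end{proposition}
\begin{proof}
Flipping an issue improves an agent's distance exactly when more of the others disagree with her on it than agree. As $n$ is odd, this means that she disagrees with the majority. Such a flip stays in the hull. Hence the majority never changes, every move is a step towards $J^*$, and an agent moves whenever she has a rational neighbour closer to $J^*$. Since $J^*\in\CH(P^0)$, parts (a) and (b) follow.

For (c), suppose that consensus is always reached. Given rational $a,b,c$, put $(n-1)/2$ agents on each of $a$ and $b$, and one on $c$. By (a) the consensus is $\maj(a,b,c)$, which is therefore rational. The routes of the agents connect $a$ to $b$ within $\Rat$.

Conversely, let $\Gamma$ be a 2-CNF formula with $\Rat$ connected. Two majorities intersect, so $J^*$ agrees with some agent on any two given issues. It thus satisfies every clause. Given distinct rational $a,b$, apply $x\mapsto\maj(a,b,x)$ to a path of rational judgments from $a$ to $b$. The images are rational, they run from $a$ to $b$, and consecutive ones differ on at most one issue. The first image other than $a$ is a rational neighbour of $a$ that is closer to $b$. By induction on $d_h(a,b)$, the hypothesis of (b) holds.
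\end{proof}

\section{Properties of Consensus}\label{sec:prop}

We return to graphs all of whose vertices are rational.

\subsection{Consensus Quality}

The one-step rule $F^{d,\Sigma}$ selects the medians of the profile. Slavkovik and Jamroga~\cite{SJ} ask how its outcome compares with the iterative consensus. When medians are connected and the rule produces no tie, the two coincide.

\begin{theorem}\label{th:quality}
A graph $G$ has connected medians if and only if the following holds for every profile $P^0$ with a unique median $m$: in every round of every run, the agents on $m$ stay and all other agents move one step closer to $m$. In that case consensus on $m$ is reached in exactly $\max_i d(P^0[i],m)$ rounds.
\end{theorem}
\begin{proof}
Let $G$ have connected medians, and let $m$ be the unique median of $P$. The agents on $m$ have no move. Any other agent has a move by Fact~\ref{fact:cm}(ii), and all her moves lead towards $m$ by Lemma~\ref{lem:geo}(a). She gets closer to $m$ by one, and to any vertex $x$ by at most one. So every successor $Q$ satisfies $F_Q(x)-F_Q(m)\ge F_P(x)-F_P(m)$. Thus $m$ remains the unique median, and the argument repeats.

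Conversely, suppose that for some weights a local minimum $u$ is not a median. After adding a small weight at $u$, it has a strictly smaller value than all its neighbours and is still not a median. Adding a much smaller weight at one of the medians makes that median unique and preserves these facts. They are finitely many strict homogeneous linear inequalities in the weights, so they also hold for some integer weights with $\pi(u)>0$. In the corresponding profile, an agent on $u$ is not on the unique median and has no move.
\end{proof}

\subsection{Complexity of Reaching Consensus}

With several medians, the proof of Theorem~\ref{th:main} waits for a favourable sequence of choices. In general, a long wait cannot be avoided.

\begin{proposition}\label{prop:slow}
There is a constraint on twelve issues whose Model graph has connected medians and has the following property. For every $n\ge20$ there is a profile from which, under uniform tie-breaking, the expected number of rounds until a final profile is at least $e^{n/9}/9$.
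\end{proposition}
\begin{proof}
The issues are the vertices of two disjoint copies of $K_{3,3}$. A judgment is rational if it accepts exactly the two ends of an edge. A third edge lies between two given edges only when they are disjoint and in the same copy, and in that case one does. Hence $G^m$ consists of two parts, each a copy of $\{1,2,3\}^2$. Within a part, the distance is the number of differing coordinates. Vertices in different parts are adjacent. For $u=(a,b)$ and $v=(a',b')$ at distance two, the vertices $s=(a,b')$ and $t=(a',b)$ of the same part satisfy~\eqref{eq:loz}. So medians are connected.

Call $P$ \emph{scattered} if all agents are in one part and $F_P>n$ throughout that part. A scattered profile is not final. Since $F_P=n$ on the other part, the moves of each agent are exactly the nine vertices of that part. In the successor $Q$ the agents are thus placed independently and uniformly in one part. For $x$ in that part, $F_Q(x)$ is binomial with parameters $2n$ and $2/3$. Hoeffding's inequality gives $\Pr[F_Q(x)\le n]\le e^{-n/9}$.

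So a uniformly random placement in one part is scattered with probability at least $1-q$, where $q=9e^{-n/9}$. For $n\ge20$ we have $q<1$, and scattered profiles exist. From such a profile, the expected number of rounds is at least $\sum_{k\ge0}(1-q)^k=1/q$.
\end{proof}

A graph is of \emph{negative type} if there is a map $\psi$ from its vertices to a Euclidean space with $d(x,y)=\|\psi(x)-\psi(y)\|^2$. This holds whenever $d$ is a multiple of the Hamming distance between binary labels of the vertices. Let $\Phi(P)=\sum_{i<j}d(P[i],P[j])$.

\begin{theorem}\label{th:time}
Suppose that $\CH(P^0)$ has connected medians and is of negative type. Then the expected number of rounds until a final profile is at most $2\Phi(P^0)/\delta$. Under uniform tie-breaking it is at most $4\Phi(P^0)$.
\end{theorem}
\begin{proof}
Take $G=\CH(P^0)$ and put $S(P)=\sum_i\psi(P[i])$. Expanding the squares gives
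\begin{equation}\label{eq:F}
F_P(x)=n\|\psi(x)\|^2-2\,\psi(x)\cdot S(P)+\sum_i\|\psi(P[i])\|^2
\end{equation}
and $\Phi(P)=n\sum_i\|\psi(P[i])\|^2-\|S(P)\|^2$. Hence, for every successor $Q$,
\[
\sum_iF_P(Q[i])=\Phi(P)+\Phi(Q)+\|S(P)-S(Q)\|^2 .
\]
Since $\sum_iF_P(P[i])=2\Phi(P)$, we obtain
\begin{equation}\label{eq:drop}
\Phi(P)-\Phi(Q)=\|S(P)-S(Q)\|^2+\sum_i\bigl(F_P(P[i])-F_P(Q[i])\bigr).
\end{equation}
All terms on the right are nonnegative, so $\Phi$ never increases. Let $p=\delta$, or $p=1/2$ under uniform tie-breaking. We claim that, from any non-final $P$, the value of $\Phi$ drops within two rounds with probability at least $p$.

\para{Case a.} \emph{Some agent has at least two moves.} Fix the choices of the others. Since $\psi$ is injective, at most one of her moves gives $S(Q)=S(P)$. By~\eqref{eq:drop}, $\Phi$ drops with probability at least $p$.

\para{Case b.} \emph{Every agent has at most one move.} Then $Q$ is determined, and we may assume that $\Phi(Q)=\Phi(P)$. By~\eqref{eq:drop}, $S(Q)=S(P)$, and every agent is on a local minimum of $F_P$. So all agents are in the set $M$ of medians, and the moves of an agent are her neighbours in $M$. If $|M|=1$, then $P$ is unanimous. If $|M|=2$, the two medians are adjacent and have equal values, so $P$ is split. Hence $|M|\ge3$. As $M$ is connected, each agent has exactly one neighbour in $M$, and that neighbour has at least two neighbours in $M$. By~\eqref{eq:F}, $F_Q-F_P$ is constant, so $M$ is also the set of medians of $Q$. Case~a therefore applies to $Q$.

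This proves the claim. The expected wait for the next drop, or for a final profile, is at most $2/p$ rounds. Since $\Phi$ is a nonnegative integer, it drops at most $\Phi(P^0)$ times.
\end{proof}

\begin{corollary}
Suppose that $\Gamma$ is a 2-CNF formula, or that the issue sets accepted by the rational judgments are the bases of a matroid. Then every profile is in Class~C for $G^m$. For odd $n$ and uniform tie-breaking, the algorithm on $G^m$ reaches consensus in at most $2n(n-1)|\A|$ rounds in expectation.
\end{corollary}
\begin{proof}
A set of binary vectors closed under $\maj$ is a median algebra, and $G^m$ is the graph of that algebra. The graph of a finite median algebra is a median graph, and median graphs embed isometrically in hypercubes; see~\cite{BCs}. For a matroid, the exchange axiom shows that two bases have no base between them exactly when they differ by a single exchange. So $G^m$ is the basis graph, and $d=d_h/2$. In both cases $G^m$ is of negative type and, by Fact~\ref{fact:cm}, has connected medians. Apply Theorem~\ref{th:time} with $\Phi(P^0)\le\binom n2|\A|$.
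\end{proof}

\section{Related Work}\label{sec:rel}

List~\cite{List} proved an impossibility theorem for functions that transform one judgment profile into another. Slavkovik and Jamroga~\cite{SJ} avoid it chiefly by giving up independence. The algorithm and the question of its convergence are theirs, as is the odd-$n$ result for $G^c$, which Theorem~\ref{th:main} contains.

Bandelt and Chepoi~\cite{BC} characterised the graphs with connected medians, and B\'en\'eteau \emph{et al.}~\cite{BCCV} extended their theory. Balakrishnan, Changat and Mulder~\cite{BCM} showed that these are exactly the graphs on which the plurality strategy finds all medians. By Proposition~\ref{prop:moves}, each of our agents takes a steepest step of that strategy. In their setting, however, there is one walker and the profile never changes.

Lemma~\ref{lem:geo} is an analogue of the geodesic property of steepest descent in discrete convex analysis, known for L-convex and M-convex functions~\cite{MS,Shi}; see also~\cite{Min}. Our proof needs no lattice or exchange structure. Lemma~\ref{lem:bfs} is due to Chepoi~\cite{Che}, and our addition is to root the search at the most popular judgment, so that the agents can follow the dismantling. Quadratic potentials, as in Theorem~\ref{th:time}, are a standard tool for simultaneous opinion updates~\cite{PS}.

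Ben Zvi, Leizerovich and Talmon~\cite{BLT} study deliberation in metric spaces, where a voting rule selects a winner and all agents are required to move towards it. They observe that a median remains a median under such moves, and we use this observation in Theorem~\ref{th:quality}. Our agents are given no common target, so the direction of their moves has to be proved.

Hassanzadeh \emph{et al.}~\cite{HYTMB} analyse consensus on rankings reached by adjacent swaps. Botan, Grandi and Perrussel~\cite{BGP} study issue-wise updates under constraints, with a shortest-path condition like that of Proposition~\ref{prop:ham}(b). Section~\ref{sec:ham} adapts these ideas to the present algorithm.

\section{Conclusions}\label{sec:sum}

On the Model graph, an odd number of agents reaches consensus with probability~1 whenever the hull of the profile has connected medians or is bridged. For an even number, an equal split across an edge is the only obstacle on these hulls. On every cycle of length at least five, in contrast, some odd profile never reaches consensus.

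We have not characterised all Model graphs on which every odd profile reaches consensus. Our criterion is exact for graphs without triangles and $K_{2,3}$, while the bridged graphs show that connected medians are not necessary in general. A single condition that explains both Class~C and Class~D would be a natural next step. We also do not know whether the expected number of rounds is polynomial on bridged graphs, or how far from optimal the consensus can be when the initial profile has several medians.

\begin{thebibliography}{99}
\bibitem{BCM} K.~Balakrishnan, M.~Changat and H.~M. Mulder. The plurality strategy on graphs. \emph{Australasian Journal of Combinatorics}, 46:191--202, 2010.
\bibitem{BC} H.-J. Bandelt and V.~Chepoi. Graphs with connected medians. \emph{SIAM Journal on Discrete Mathematics}, 15:268--282, 2002.
\bibitem{BCs} H.-J. Bandelt and V.~Chepoi. Metric graph theory and geometry: a survey. \emph{Contemporary Mathematics}, 453:49--86, 2008.
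\bibitem{BCCV} L.~B\'en\'eteau, J.~Chalopin, V.~Chepoi and Y.~Vax\`es. Graphs with $G^p$-connected medians. arXiv:2201.12248, 2022.
\bibitem{BLT} G.~Ben Zvi, E.~Leizerovich and N.~Talmon. Iterative deliberation via metric aggregation. arXiv:2108.00314, 2021.
\bibitem{BGP} S.~Botan, U.~Grandi and L.~Perrussel. Multi-issue opinion diffusion under constraints. In \emph{Proceedings of AAMAS}, 2019.
\bibitem{Che} V.~Chepoi. Bridged graphs are cop-win graphs: an algorithmic proof. \emph{Journal of Combinatorial Theory, Series B}, 69:97--100, 1997.
\bibitem{DP} C.~Duddy and A.~Piggins. A measure of distance between judgment sets. \emph{Social Choice and Welfare}, 39:855--867, 2012.
\bibitem{FJ} M.~Farber and R.~E. Jamison. On local convexity in graphs. \emph{Discrete Mathematics}, 66:231--247, 1987.
\bibitem{HYTMB} F.~Farnoud Hassanzadeh, E.~Yaakobi, B.~Touri, O.~Milenkovic and J.~Bruck. Building consensus via iterative voting. In \emph{Proceedings of ISIT}, 2013.
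\bibitem{List} C.~List. Group communication and the transformation of judgments: an impossibility result. \emph{Journal of Political Philosophy}, 19:1--27, 2011.
\bibitem{Min} N.~Minamikawa. Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids. arXiv:2206.10439, 2022.
\bibitem{MS} K.~Murota and A.~Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. \emph{Operations Research Letters}, 42:361--366, 2014.
\bibitem{PS} S.~Poljak and M.~S\r{u}ra. On periodical behaviour in societies with symmetric influences. \emph{Combinatorica}, 3:119--121, 1983.
\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proceedings of STOC}, 1978.
\bibitem{Shi} A.~Shioura. M-convex function minimization under L1-distance constraint. arXiv:1809.03126, 2018.
\bibitem{SJ} M.~Slavkovik and W.~Jamroga. Iterative judgment aggregation. arXiv:1604.06356, 2016.
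\bibitem{SC} V.~Soltan and V.~Chepoi. Conditions for invariance of set diameters under $d$-convexification in a graph. \emph{Cybernetics}, 19:750--756, 1983.
\end{thebibliography}

\end{document}
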